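# PAC Learnability under Deterministic Labels: Rademacher Complexity Minus Collisions

Claude

*Autonomous unpublished manuscript*

## Abstract

In many classification tasks the input determines the label, although no hypothesis in the chosen class computes it. The VC dimension does not determine the sample complexity of such tasks, and finding it for a given class has been open since the work of Ben-David and Urner (2014). This work determines the optimal excess risk of every class with $n$ samples, up to a factor $O(\log^2 n)$. The governing quantity is the largest difference between a Rademacher average and a penalty for repeated samples. Two consequences are derived. First, for classes of infinite diameter and small $\epsilon$, the sample complexity is $\Theta((d_{set}+\log(1/\delta))/\epsilon^2)$ with universal constants, where $d_{set}$ is the set VC dimension. This dimension can equal one while the perturbation VC dimension is arbitrarily large, which answers an open question of Ben-David, Hanneke, Mansouri and Shaeiri (2026). Second, for classes of VC dimension $d$ and diameter $K$, the polylogarithmic factors in their bound $\widetilde O(K^{1/3}d^{2/3}/\epsilon)$ are replaced by an additive term $d\log\log(1/\epsilon)/\epsilon$. An example shows that some additional term is unavoidable.

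## 1. Introduction

A molecular graph determines whether the molecule contains a benzene ring, and a detailed scan may determine a diagnosis. A model class chosen for such a task will still make errors, because it need not contain the true rule. Realizable PAC learning excludes this situation. Agnostic PAC learning covers it, but its lower bound of order $d/\epsilon^2$ for VC dimension $d$ relies on seeing the same input with different labels.

Ben-David and Urner (2014) showed that deterministic labels change the picture. The *diameter* $K$ of a class is the largest number of points on which two hypotheses disagree. If it is infinite, then $\Omega(1/\epsilon^2)$ samples are needed, and otherwise $\widetilde O(K/\epsilon)$ suffice.

Ben-David et al. (2026) returned to the question of how many samples a given class requires. For finite $K$ and constant confidence, they proved the upper bound $\widetilde O(K^{1/3}d^{2/3}/\epsilon)$. Some classes match it up to logarithms, but their lower bound for a general class is only of order $(K^{1/3}+d)/\epsilon$. For infinite $K$, they placed the coefficient of $1/\epsilon^2$ between the set VC dimension and the perturbation VC dimension, again up to logarithms, and asked whether these can differ.

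Our starting point is the explanation-assisted learning rule of Zheng et al. (2024), which builds on Shao et al. (2022). That rule copies a training label whenever the test graph contains a previously seen explanation subgraph, and consults a generic learner otherwise. Its analysis separates frequent explanations from rare ones and pays for the complexity of the class only on the rare ones. Under deterministic labels each input acts as its own explanation, so the same two-step rule and the same split are available.

To turn this idea into a characterization, we balance two effects on the set where the best hypothesis errs. Copying earns a profit on every point of this set that has already been seen. A suitable generic learner loses only the Rademacher complexity of this same set. We prove that no learner can do much better than the resulting balance.

The contributions of this paper are:

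- To introduce a collision-penalized Rademacher complexity, and to prove that it determines the optimal excess risk of every class within a factor $O(\log^2 n)$, with the confidence terms tight up to constants. (Theorem 3.3)
- To determine, up to universal constants, the small-$\epsilon$ sample complexity of every class of infinite diameter. (Theorem 4.1)
- To separate the set and perturbation VC dimensions by an arbitrary amount. (Example 4.2)
- To reduce the logarithmic overhead for finite diameter to an additive $\log\log$ term, and to show that the bound with no overhead is false. (Theorem 5.1 and Proposition 5.2)

## 2. Preliminaries

Throughout, $c$ and $C$ denote positive universal constants that may change from line to line. Binary functions are identified with sets, and $q(A)=\sum_{x\in A}q_x$.

### 2.1 The Classification Problem

The domain $\mathcal X$ is infinite. The class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ has at least three members and finite VC dimension $d$. A classification problem consists of a discrete distribution $\mu$ on $\mathcal X$ and an arbitrary labeling $y:\mathcal X\to\{0,1\}$. Discreteness is automatic on countable domains, such as the set of finite graphs.

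For $f:\mathcal X\to[0,1]$, let $err(f)=\mathbb E_{x\sim\mu}|f(x)-y(x)|$. A learning rule receives independent samples $(x,y(x))$ and returns a binary classifier. It may be randomized and improper.

**Definition 2.1 (Optimal Excess Risk and Sample Complexity).** Consider the requirement that, for every $(\mu,y)$, the output $g$ of a rule with $n$ samples satisfies
$$P\Big(err(g)\le\inf_{h\in\mathcal H}err(h)+\epsilon\Big)\ge1-\delta .$$
The infimum of the achievable $\epsilon$ is denoted by $\epsilon^*(n,\delta)$, and the least sufficient $n$ by $m(\epsilon,\delta)$.

We assume $\delta\le1/100$ and write $L=\ln(1/\delta)$.

### 2.2 Combinatorial Parameters

The following parameters are those of Ben-David and Urner (2014) and Ben-David et al. (2026).

**Definition 2.2 (Diameter, Set VC Dimension and Perturbation VC Dimension).**

1. The diameter is $K=\sup_{h,h'\in\mathcal H}|h\triangle h'|$.
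2. Sets $A_1,\dots,A_r$ are *set-shattered* if, for every $v\in\{0,1\}^r$, some $h\in\mathcal H$ equals $v_i$ on all of $A_i$ for every $i$. The dimension $d_{set}$ is the largest $r$ such that, for every $k$, some $r$ sets of size at least $k$ are set-shattered.
3. The dimension $d_{pert}$ is the least VC dimension of a class $\mathcal H'$ with $\sup_{h\in\mathcal H}\inf_{h'\in\mathcal H'}|h\triangle h'|<\infty$.

Note that $d_{set}\le d\le K$, and that $K=\infty$ exactly when $d_{set}\ge1$.

### 2.3 Collision-Penalized Rademacher Complexity

For a finite multiset $T$, let $\mathrm{Rad}(T)=\mathbb E\max_{h}\sum_{x\in T}\sigma_xh(x)$, with an independent uniform sign for each copy of each point. For a summable $q:\mathcal X\to[0,\infty)$, let $\Pi_q$ contain $\mathrm{Poisson}(q_x)$ copies of each $x$, independently. Put $\mathfrak R(q)=\mathbb E\,\mathrm{Rad}(\Pi_q)$.

**Definition 2.3 (Collision-Penalized Complexity).**
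$$\Gamma_n\triangleq\sup\big\{\mathfrak R(q)-\|q\|_2^2\;:\;0\le q\le1,\ \|q\|_1\le n\big\}.$$

The penalty $\|q\|_2^2$ is the expected number of ordered pairs of coinciding samples in $\Pi_q$. We call the functions $q$ in the supremum *admissible*.

The function $\mathfrak R$ is monotone, subadditive and at most $\|q\|_1$, so finitely supported $q$ suffice in the supremum. Thinning and Jensen's inequality give $\mathfrak R(tq)\ge t\,\mathfrak R(q)$ for $t\le1$. Taking $t=1/A$ shows that, for admissible $q$,
$$A\,\mathfrak R(q)-\|q\|_2^2\le A^2\,\Gamma_n\qquad(A\ge1).\tag{1}$$
Taking $q=1/8$ on $d$ shattered points gives $\Gamma_n\ge d/32$ for $n\ge d$.

## 3. PAC Learnability of Memorization-Assisted Learners

This section defines the learning rule and states the main theorem. We first describe the generic learner that is consulted on unseen points. It accepts label-dependent costs, and its regret depends only on the points where the comparator errs.

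**Proposition 3.1 (Cost-Sensitive Leave-One-Out Bound).** *For every $w:\mathcal X\times\{0,1\}\to[0,1]$ there is an order-invariant map $\mathsf A_w$ from samples to functions $\mathcal X\to[0,1]$ with the following property. For every sequence $z_i=(x_i,y_i)$, $i\in[t]$, and every $h\in\mathcal H$,*
$$\sum_{i=1}^t w(z_i)\Big(|\mathsf A_w(z_{-i})(x_i)-y_i|-|h(x_i)-y_i|\Big)\le6\,\mathrm{Rad}\big(\{x_i:h(x_i)\ne y_i\}\big)+Cd .$$

This is a cost-sensitive counterpart of the class-dependent edge isoperimetric inequality of Mathiasen et al. (2026). Appendix A.2 gives a self-contained proof.

Flipping all labels and hypotheses on the support of one fixed hypothesis preserves $d$, $K$, $\mathfrak R$ and the learning problem. In defining the rule we therefore assume $\emptyset\in\mathcal H$, so that $|h|\le K$ for all $h\in\mathcal H$.

**Definition 3.2 (Memorization-Assisted Learning Rule).** The rule has a parameter $\lambda\in(0,1/8]$ and uses three samples, of sizes $n$, $2n$ and $n$.

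1. Let $M$ be the set of points in the first sample. Let $\hat h\in\mathcal H$ contain the largest number of its positive examples, counted with multiplicity. With $\omega=\frac{1-4\lambda}{1+4\lambda}$, set
$$w(x,y)=\begin{cases}0&x\in M,\\ \omega& x\notin M,\ y=1,\ \hat h(x)=0,\\ 1&\text{otherwise.}\end{cases}$$
2. Given the second sample $z_1,\dots,z_{2n}$, set
$$f(x)=\begin{cases}y(x)&x\in M,\\ \frac1n\sum_{t=n+1}^{2n}\mathsf A_w(z_1,\dots,z_{t-1})(x)&\text{otherwise.}\end{cases}$$
3. Output $g(x)=y(x)$ on the points of the third sample. Elsewhere, draw $g(x)\sim\mathrm{Bernoulli}(f(x))$ independently.

The discount $\omega$ discourages the generic learner from trading errors inside $\hat h$ for gains outside it. Such trades can leave the mean loss unchanged while increasing its variance.

**Theorem 3.3 (Optimal Excess Risk under Deterministic Labels).** *Let $V=\min\{\sqrt{nL},\,K^{1/3}L^{2/3}\}$. For every class $\mathcal H$ and every $n\ge d+L$,*
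$$\frac cn\left(\frac{\Gamma_n}{\ln^2n}+V+L\right)\le\epsilon^*(n,\delta)\le\frac Cn\big(\Gamma_n+V+L\big).$$

The two bounds are proved in Appendices A.3 and A.4.

## 4. PAC Learnability of Classes with Infinite Diameter

For $K=\infty$, the earlier bounds are $\widetilde\Omega(d_{set}/\epsilon^2)$ and $\widetilde O(d_{pert}/\epsilon^2+k^\star/\epsilon)$, where $k^\star$ depends on the class (Ben-David et al., 2026). Estimating $\Gamma_n$ shows that the lower bound names the correct dimension.

**Theorem 4.1 (Sample Complexity for Infinite Diameter).** *If $K=\infty$, there is $\epsilon_0(\mathcal H)>0$ such that, for all $\epsilon\le\epsilon_0(\mathcal H)$ and $\delta\le1/100$,*
$$c\,\frac{d_{set}+L}{\epsilon^2}\le m(\epsilon,\delta)\le C\,\frac{d_{set}+L}{\epsilon^2}.$$
*A deterministic rule attains the upper bound.*

Appendix A.5 contains the proof. The next example shows that $d_{pert}$ can overestimate the answer by an arbitrary factor.

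**Example 4.2.** Fix $D\ge2$. Let $\mathcal X$ be the disjoint union of the planes $\mathbb F_p^2$ over primes $p>D$. Let $\mathcal H$ consist of the graphs of polynomials of degree less than $D$, each lying in its own plane.

Distinct hypotheses share fewer than $D$ points. Hence $d\le D$, and no two sets of size at least $D$ are set-shattered. Since $K=\infty$, we get $d_{set}=1$.

Now change every hypothesis on at most $k$ points. Draw uniform distinct $a_1,\dots,a_D\in\mathbb F_p$ and independent uniform $b_1,\dots,b_D\in\mathbb F_p$. For each $I\subseteq[D]$, draw a uniform polynomial $P_I$ of degree less than $D$ subject to $P_I(a_i)=b_i$ for $i\in I$.

Given $P_I$, the point $(a_i,b_i)$ is uniform on its graph if $i\in I$, and uniform on the plane otherwise. So the modified graph disagrees with $\mathbb 1(i\in I)$ at this point with probability at most $(k+1)/p$. For $p>D2^D(k+1)$, a union bound produces $D$ points shattered by the modified class. Thus $d_{pert}=D$, whereas $d_{set}=1$.

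## 5. PAC Learnability of Classes with Finite Diameter

For finite $K$, the complexity $\Gamma_n$ stays bounded. A sharper estimate gives the following.

**Theorem 5.1 (Sample Complexity for Finite Diameter).** *If $K<\infty$, then for all $\epsilon\in(0,1)$,*
$$m(\epsilon,\delta)\le\frac C\epsilon\Big(K^{1/3}(d+L)^{2/3}+L+\min\big\{K,\ d\ln\ln(4/\epsilon)\big\}\Big).$$

Appendix A.6 contains the proof. When $\ln\ln(4/\epsilon)\le(K/d)^{1/3}$, the last term is absorbed, and the bound agrees up to constants with the worst-case lower bound of Ben-David et al. (2026). One might expect that the last term can always be dropped, but this fails already for $d=1$.

**Proposition 5.2 (Failure of the Cube-Root Bound).** *For every integer $J\ge16$ there is a class with $d=1$ and $K=2J$ such that $\epsilon^*(n,\delta)\ge\sqrt J/(10n)$ for all sufficiently large $n$.*

The construction, given in Appendix A.7, hides a path of a tree among many decoys that are too light to be sampled twice.

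## 6. Additional Related Work

**Deterministic Labels.** Memorization is used by Ben-David and Urner (2014). Ben-David et al. (2026) combine it with empirical risk minimization and missing-mass estimates. Lower bounds obtained by fixing the outcomes of biased coins also come from these papers. Comparative learning further restricts the labeling to a second class (Hu and Peale, 2023; Ashkezari and Urner, 2025).

**Leave-One-Out Prediction.** One-inclusion prediction is due to Haussler et al. (1994), and its agnostic form to Long (1999). Our induction adapts the coordinate splitting behind the edge bound of Haussler et al. Averaging over prefixes with forward and reverse martingales is due to Aden-Ali et al. (2023). It was developed for agnostic learning by Dughmi et al. (2025) and Mathiasen et al. (2026).

**Localized Complexities.** The passage from local packings to global covers follows Yang and Barron (1999). Zhivotovskiy and Hanneke (2018) develop local entropy for VC classes. The offset Rademacher complexity of Liang et al. (2015) penalizes the hypothesis, whereas $\Gamma_n$ penalizes the distribution.

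## 7. Conclusion

Agnostic learning with deterministic labels was analyzed class by class. The optimal excess risk was shown to be a Rademacher average minus a collision penalty, up to a factor $O(\log^2n)$. For infinite diameter, the set VC dimension was shown to give the leading term up to constants. For finite diameter, the cube-root bound was sharpened and shown to require a correction.

The results concern discrete distributions and make no claim of computational efficiency. A constant-factor characterization at every sample size remains open, as does the exact size of the correction in Theorem 5.1.

## A. Proofs

### A.1 Standard Facts

Facts F1 and F2 hold for any class of VC dimension at most $d$, with $d\ge1$. We also apply F2 to the class $\{h\setminus h':h,h'\in\mathcal H\}$, whose VC dimension is at most $Cd$.

**F1** (Haussler, 1995, with Dudley's integral). Under any probability measure there is a $\gamma$-net of size at most $(C/\gamma)^d$. Also,
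$$\mathbb E\max_h\sum_ia_i\sigma_ih(x_i)\le C\sqrt d\,\|a\|_2 .$$
In particular, $\mathfrak R(q)\le C\sqrt{d\|q\|_1}$.

**F2** (Chernozhukov et al., 2014, Corollary 5.1, and symmetrization). Suppose $q(h)\le u\le U$ for all $h$, and $\|q\|_1\le U$. With $\Lambda=\ln(eU/u)$,
$$\mathfrak R(q)\le C\big(\sqrt{du\Lambda}+d\Lambda\big),\qquad \mathbb E\max_h|\Pi_q\cap h|\le C(u+d\Lambda).$$
These Poisson statements are limits of the i.i.d. ones.

**F3** (Boucheron et al., 2013, Theorem 6.12). Let $Z\ge0$ be a function of independent variables, and let $Z_i$ not depend on the $i$th variable. If $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$, then $Z\le2\,\mathbb EZ+L$ with probability at least $1-e^{-L}$.

**F4** (Blumer et al., 1989; Ehrenfeucht et al., 1989). For $n\ge d+L$, realizable problems alone force $n\,\epsilon^*(n,\delta)\ge c(d+L)$.

We also use two elementary facts about $n$ independent draws from $\mu$. Put $q=n\mu$.

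First, the draws that land in a set $W$ have expected $\mathrm{Rad}$ at most $2\mathfrak R(q\mathbb 1_W)$. This holds because $\mathrm{Rad}$ is monotone and $P(\mathrm{Poisson}(n)\ge n)\ge1/2$.

Second, for $a_x\ge0$,
$$\mathbb E\prod_x\big(1+a_x\mathbb 1(x\text{ is not drawn})\big)\le\prod_x\big(1+a_xe^{-q_x}\big).\tag{2}$$
To see this, expand the product and note that a set $A$ is missed with probability at most $e^{-q(A)}$.

### A.2 Proof of Proposition 3.1

Fix $x_1,\dots,x_t$. View hypotheses as vectors in $\{0,1\}^t$, and put $w_i(y)=w(x_i,y)$. For $k\le t$ and $u\in\{0,1\}^k$, let $W_h(u)=\{i\le k:h_i\ne u_i\}$. For $\pi:\{0,1\}^k\to[0,\infty)$, define
$$E(\pi)=\sum_{i\le k}\ \sum_{u:u_i=0}\min\{w_i(0)\pi(u),\ w_i(1)\pi(u+e_i)\}.$$

**Step 1: An inequality on the cube.** We claim that for each $\pi$ there is a nonnegative measure $\nu$ on subsets of $[k]$, of total mass $\|\pi\|_1$, with the following property. For all nonincreasing set functions $c_h:2^{[k]}\to\mathbb R$,
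$$E(\pi)+\sum_u\pi(u)\max_h\Big[c_h(W_h(u))-\sum_{i\in W_h(u)}w_i(u_i)\Big]\le\sum_T\nu(T)\,\Phi_c(T).\tag{3}$$
Here, with $u$ uniform on the cube,
$$\Phi_c(T)=\mathbb E_u\max_h\big[c_h(W_h(u)\cap T)+|T|-2|W_h(u)\cap T|\big].$$

The case $k=0$ is trivial. For the inductive step, set
$$\pi_y=\pi(\cdot,y),\qquad \pi_\cap=\min_y w_k(y)\pi_y,\qquad \pi_\cup=\pi_0+\pi_1-\pi_\cap .$$
The functional $E$ is homogeneous and superadditive. It also satisfies $E(\alpha)+E(\beta)\le E(\alpha\wedge\beta)+E(\alpha\vee\beta)$, as one checks edge by edge. Apply this to $w_k(0)\pi_0$ and $w_k(1)\pi_1$, and then add the remainders $(1-w_k(y))\pi_y$ to their pointwise maximum. This gives
$$E(\pi)=E(\pi_0)+E(\pi_1)+\|\pi_\cap\|_1\le E(\pi_\cup)+E(\pi_\cap)+\|\pi_\cap\|_1.\tag{4}$$

For $S\subseteq[k-1]$, define the nonincreasing functions
$$c_h^y(S)=\begin{cases}c_h(S)+1&h_k=y,\\ c_h(S\cup\{k\})-1&h_k\ne y.\end{cases}$$
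Fix $v\in\{0,1\}^{k-1}$. Let $\phi_y$ be the maximum on the left of (3) at $(v,y)$. Let $\phi$ and $\psi_y$ be the corresponding maxima at $v$ in dimension $k-1$, formed with $c$ and $c^y$ respectively. Then $\psi_y-1\le\phi$, and
$$\phi_y\le\Big(1-\frac{w_k(y)}2\Big)\phi+\frac{w_k(y)}2(\psi_y-1).$$
Indeed, this inequality holds for the expressions of each single $h$. It is an equality if $h_k=y$, and otherwise it follows from $c_h(S\cup\{k\})\le c_h(S)$.

Since $w_k(y)\pi_y\ge\pi_\cap$ and $\psi_y-1-\phi\le0$, we obtain at $v$
$$\pi_\cap+\pi_0\phi_0+\pi_1\phi_1\le\pi_\cup\,\phi+\pi_\cap\,\frac{\psi_0+\psi_1}2 .$$
Sum over $v$ and use (4). Apply the induction hypothesis to $\pi_\cup$ with $c$, and to $\pi_\cap$ with each of $c^0$ and $c^1$. The measure for $\pi_\cap$ is the same in both applications. Adjoining $k$ to its sets and adding the measure for $\pi_\cup$ proves (3).

**Step 2: Choosing the penalty.** Let $c_h(S)=-6\,\mathrm{Rad}(S)$. Fix $T$ and put $R=\mathrm{Rad}(T)$. Let $h^\sigma$ attain the maximum in the definition of $R$, and set $a_i=\mathbb E[\sigma_ih_i^\sigma]$. Then
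$$\sum_{i\in T}a_i=R,\qquad \mathrm{Rad}(S)\ge\sum_{i\in S}a_i\quad(S\subseteq T).$$
Taking $S=T\setminus\{i\}$ and using monotonicity gives
$$0\le\mathrm{Rad}(T)-\mathrm{Rad}(T\setminus\{i\})\le a_i\le1.\tag{5}$$

With $\sigma_i=2u_i-1$, we have $\mathbb 1(h_i\ne u_i)=u_i-\sigma_ih_i$. By F1 and $\sum a_i^2\le R$,
$$\Phi_c(T)\le-3R+\mathbb E\max_h\sum_{i\in T}(2+6a_i)\sigma_ih_i\le-R+C\sqrt{dR}\le Cd .$$

**Step 3: Minimax.** Consider predictions $p_i(u_{-i})\in[0,1]$. For a probability distribution $\pi$, the least value of $\mathbb E_\pi\sum_iw_i(u_i)|p_i-u_i|$ is $E(\pi)$. The loss is affine in $p$. By Steps 1 and 2 and the minimax theorem, a single choice of $p$ satisfies the asserted inequality for all $u$ and $h$.

Fix such a choice for every ordered tuple of points. Define $\mathsf A_w$ by averaging the prediction over all orderings of the training points together with the test point. Averaging preserves the inequality. ∎

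### A.3 Proof of Theorem 3.3: Upper Bound

We analyze the rule of Definition 3.2 with $4n$ samples. Fix $h^*\in\mathcal H$ whose error is within $1/n$ of the infimum, and put
$$q=n\mu,\quad W=\{h^*\ne y\},\quad \rho=\mathfrak R(q\mathbb 1_W),\quad G=\sum_{x\in W}q_x\min\{q_x,1\}.$$
Let $\tau_x=-1$ on $W$ and $\tau_x=1$ elsewhere, so that $|f-y|-|h^*-y|=\tau|f-h^*|$ pointwise. We use seven events, each of which fails with probability at most $e^{-L}$.

**Step 1: The profit from memorization.** Apply (2) with $a_x=e^{q_x}-1$ on $W$:
$$\mathbb E\,e^{-q(W\cap M)}\le\prod_{x\in W}e^{-q_x}(2-e^{-q_x})\le e^{-G/3}.$$
For $q_x\le1$, the factor equals $1-(1-e^{-q_x})^2\le e^{-q_x^2/3}$. For $q_x>1$, use $\ln(2-e^{-q_x})\le1-e^{-q_x}\le2q_x/3$. Markov's inequality gives
$$q(W\cap M)\ge G/3-L.\tag{6}$$

**Step 2: The loss on unseen points.** Condition on the first sample. For $n<t\le2n$, let $f_t=\mathsf A_w(z_1,\dots,z_{t-1})$ and
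$$\xi_t=w(z_t)\,\tau_{x_t}|f_t(x_t)-h^*(x_t)|,\qquad\eta_t=\lambda\xi_t-\lambda^2|\xi_t| .$$
Let $R_t$ be $\mathrm{Rad}$ of those points among $x_1,\dots,x_t$ that lie in $W$. Let $\mathcal G_t$ be generated by the multiset $\{z_1,\dots,z_t\}$ and by $z_{t+1},\dots,z_{2n}$.

Since $e^{s-s^2}\le1+s$ for $|s|\le1/2$, exchangeability and Proposition 3.1 give
$$\mathbb E[e^{\eta_t}\mid\mathcal G_t]\le1+\lambda\,\mathbb E[\xi_t\mid\mathcal G_t]\le\exp\big(\lambda(6R_t+Cd)/n\big).$$
The variables $R_{t'}$ for $t'\ge t$ and $\eta_{t'}$ for $t'>t$ are $\mathcal G_t$-measurable. Iterated conditioning and Markov's inequality therefore yield
$$\sum_t\eta_t\le\lambda(6R_{2n}+Cd)+L .$$
By (5) and F3, $R_{2n}\le C\rho+L$.

In the forward direction, let $\mathbb E_t$ condition on $z_1,\dots,z_{t-1}$. We have $e^{-\eta_t}\le1-\eta_t+\eta_t^2$ and $\eta_t^2\le3\lambda^2|\xi_t|$. The same argument gives
$$\sum_t\mathbb E_t\big[\lambda\xi_t-4\lambda^2|\xi_t|\big]\le\sum_t\eta_t+L .$$
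Both $\xi_t$ and $|\xi_t|$ are affine in $f_t$. Combining these bounds,
$$\sum_{x\notin M}q_x|f(x)-h^*(x)|\;w(x,y(x))\frac{\tau_x-4\lambda}{1-4\lambda}\le C(\rho+d+L/\lambda).$$

Let $A_h=\{x:h^*(x)=y(x)=1,\ h(x)=0\}$ and
$$\mathcal E=A_{\hat h}\cup\big(W\cap(\hat h\cup h^*)\big).$$
For $x\notin M$, the choice of $\omega$ makes the coefficient $w\,\frac{\tau_x-4\lambda}{1-4\lambda}$ equal to $\tau_x$ outside $\mathcal E$. On $\mathcal E$ it is at least $\tau_x-16\lambda$. Together with (6), this gives
$$n\big(err(f)-err(h^*)\big)\le C(\rho+d+L/\lambda)+16\lambda\,q(\mathcal E)-G/3.\tag{7}$$

**Step 3: The exceptional set.** We show that $\lambda$ can be chosen from $n$, $K$ and $L$ alone so that
$$n\big(err(f)-err(h^*)\big)\le C(\rho+d+V+L)-G/5.\tag{8}$$
If $V=\sqrt{nL}$, take $\lambda=\frac18\min\{1,\sqrt{L/n}\}$ and use $q(\mathcal E)\le n$.

Otherwise $K$ is finite. Split $W$ according to whether $q_x>1$, and apply Cauchy–Schwarz to the part with $q_x\le1$. This gives
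$$\Delta\triangleq\sup_hq(W\cap h)\le G+\sqrt{KG}.$$
Let $N(A)$ count the first-sample points in $A$. The choice of $\hat h$, F3 and symmetrization give
$$N(A_{\hat h})\le\max_hN(W\cap h)\le2\Delta+C\rho+L .$$

The sets $A_h$ lie in $h^*$, so by Sauer's lemma there are at most $(eK/d)^d$ of them. Each satisfies $\mathbb Ee^{-N(A_h)}\le e^{-q(A_h)/2}$. A union bound gives $q(A_h)\le2N(A_h)+2d\ln(eK/d)+2L$ for all $h$. Hence
$$q(\mathcal E)\le C\big(G+\sqrt{KG}+\rho+L+d\ln(eK/d)\big).$$

Take $\lambda=c_0\min\{1,(L/K)^{1/3}\}$ with $c_0$ a small constant. Then:

- $C\lambda G\le G/16$;
- $C\lambda\sqrt{KG}\le G/16+CV$;
- $\lambda d\ln(eK/d)\le3d^{2/3}L^{1/3}\le3(d+L)$;
- $L/\lambda\le C(V+L)$.

Substituting into (7) gives (8).

**Step 4: Frequent and rare points.** Let $q'$ be the restriction of $q$ to $\{x\in W:q_x\le1\}$. It is admissible, and $\|q'\|_2^2\le G$. The other points of $W$ have $q$-mass at most $G$, so F1 gives $\rho\le\mathfrak R(q')+C\sqrt{dG}$. By (1),
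$$C\rho-G/5\le\big(C\,\mathfrak R(q')-\|q'\|_2^2/10\big)+\big(C\sqrt{dG}-G/10\big)\le C(\Gamma_n+d).$$

**Step 5: Rounding.** Condition on $f$. Average over the coins, and apply (2) to the third sample with $a_x=|f(x)-y(x)|(e^{q_x}-1)$. This gives $\mathbb Ee^{n\,err(g)}\le e^{n\,err(f)}$, so $err(g)\le err(f)+L/n$.

The excess risk is therefore at most $C(\Gamma_n+d+V+L)/n$ with probability at least $1-7e^{-L}$. Replace $L$ by $\ln(7/\delta)$ and $n$ by $\lfloor n/4\rfloor$. Monotonicity of $\Gamma_n$ and the bound $d\le32\Gamma_n$ complete the proof. ∎

### A.4 Proof of Theorem 3.3: Lower Bound

Let $r=n\,\epsilon^*(n,\delta)$. By F4, $d+L\le Cr$.

**Lemma A.1.** *Let $q$ be admissible and finitely supported, and let $Q=\|q\|_2^2$. Suppose that $N\ge2$ hypotheses have pairwise distances $q(h\triangle h')\in[u/2,2u]$, where $u>0$. With $D=\max\{\ln N,L\}$,*
$$\min\{u,\sqrt{uD}\}\le C\big(r+\sqrt{rQ}\big).$$

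*Proof.* Assume first that the hypotheses agree at a point $x_0$ outside the support of $q$, or that $\|q\|_1=n$. If $D=L$, keep only two of them.

Let $\mu=q/n$, with any remaining mass placed on $x_0$ and given the common label. Draw one of the hypotheses, $h$, uniformly. On the support of $q$, independently set $y(x)=h(x)$ with probability $(1+\gamma)/2$, where
$$\gamma=\min\{1/2,\sqrt{D/(24u)}\}.$$
The labeling is fixed before the sample is drawn.

Repeated draws of a point reveal nothing new. So the KL divergence between the sample laws under $h$ and $h'$ is at most $3\gamma^2q(h\triangle h')\le D/4$.

Decode the learner's output $g$ to the nearest hypothesis. If $D>L$, Fano's inequality bounds the decoding error below by $1/2$. If $D=L$, the Bretagnolle–Huber inequality bounds it below by $\frac14\delta^{1/4}$. In both cases, $q(g\triangle h)\ge u/4$ with probability at least $3\delta$.

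Let $M$ be the set of sampled points. Then $q(M)\le\sum_iq_{x_i}$, a sum of independent $[0,1]$ variables with total mean $Q$. Thus $q(M)\le2Q+L$ except with probability $\delta$.

Condition on $h$, the sample and $g$. The unseen labels remain independent. Their contribution to $n(err(g)-err(h))$ has mean $\gamma\,q((g\triangle h)\setminus M)$ and variance at most $Q$. The seen points contribute at least $-q(M)$, and the contribution of $x_0$ is nonnegative. By Chebyshev's inequality, with overall probability at least $\frac34\cdot2\delta>\delta$,
$$n\big(err(g)-err(h)\big)\ge\frac{\gamma u}4-2(2Q+L)-2\sqrt Q .$$
The same holds for some fixed labeling. Therefore
$$\min\{u,\sqrt{uD}\}\le C(r+Q+L)\le C(r+Q).$$

We now remove the initial assumption, at the cost of a constant factor.

- If $N\ge3$, choose any $x_0$ outside the support and keep $\lceil N/2\rceil$ hypotheses that agree there.
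- If $N=2$ and the two hypotheses agree somewhere, take that point as $x_0$ and set $q_{x_0}=0$.
- If $N=2$ and they disagree everywhere, spread mass $n$ uniformly over an arbitrarily large set. Their distance becomes $n\ge u/2$, and the penalty tends to zero.

Finally, apply the bound to $tq$ for $t\in(0,1]$. This gives $\min\{u,\sqrt{uD}\}\le C(r/t+tQ)$. Take $t=\min\{1,\sqrt{r/Q}\}$. ∎

**The term $V$.** If $K\le L$, then $V\le L\le Cr$. Otherwise let $u=\min\{n,K^{2/3}L^{1/3}\}\ge L$, so that $V=\sqrt{uL}$. Spread mass $u$ uniformly on $\lceil u^{3/2}L^{-1/2}\rceil\le K$ points where two hypotheses disagree. This $q$ is admissible and has $Q\le V$. Lemma A.1 gives $V\le C(r+\sqrt{rV})$, so $V\le Cr$.

**The term $\Gamma_n$.** Fix a finitely supported admissible $q$. Let $s=C(r+\sqrt{rQ})$ be the bound in Lemma A.1, with $C$ large enough that $s\ge d$. We show that $\mathfrak R(q)\le Cs\ln n$. This is trivial if $s\ge n$, so assume $s<n$.

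Let $u_j=2^{-j}n$, and let $J$ be the first index with $u_J\le s$. Start with a single hypothesis, which is a $u_0$-net. For $j<J$, replace each element of the current net by a maximal $u_{j+1}$-separated subset of its ball of radius $u_j$. The result is a $u_{j+1}$-net.

By Lemma A.1, each such subset has log-size at most $s^2/u_j$. So the number of parent–child pairs created at step $j$ has logarithm at most $\sum_{i\le j}s^2/u_i\le2s^2/u_j$. For one such pair and $\theta\in(0,1]$,
$$\mathbb E\exp\Big(\theta\sum_{x\in\Pi_q}\sigma_x(h-h')(x)\Big)=\exp\big(q(h\triangle h')(\cosh\theta-1)\big)\le e^{u_j\theta^2}.$$
Taking $\theta=s/u_j$ bounds the expected maximum over the pairs by $3s$.

The difference between a hypothesis and its nearest element of the last net is supported on two sets of the form $h\setminus h'$, each of mass at most $s$. By F2, these differences contribute at most $C(s+d\ln n)$. Since $J\le C\ln n$, the claim follows. Consequently,
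$$\mathfrak R(q)-Q\le Cr\ln n+C\sqrt{rQ}\,\ln n-Q\le Cr\ln^2n .$$
Taking the supremum over $q$ completes the proof. ∎

### A.5 Proof of Theorem 4.1

**Upper bound.** Choose $k_0$ so that no $d_{set}+1$ sets of size at least $k_0$ are set-shattered. Fix $\gamma\in(0,1)$ with $d\gamma\ln(e/\gamma)\le1$.

Given an admissible $q$, F1 provides a net $\mathcal N\subseteq\mathcal H$ of radius $\gamma n$ and size at most $N=(C/\gamma)^d$. Partition $\mathcal X$ into at most $2^N$ cells according to the values of the members of $\mathcal N$.

The cells with fewer than $k_0$ points have total mass at most $k_02^N$, because $q\le1$. On the union of the other cells, $\mathcal N$ has VC dimension at most $d_{set}$, since shattering points there set-shatters their cells. Apply F1 to $\mathcal N$, and apply F2 to the differences between hypotheses and their net elements:
$$\mathfrak R(q)\le C\sqrt{d_{set}\,n}+k_02^N+C\big(\sqrt n+d\ln(e/\gamma)\big).$$
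As $d_{set}\ge1$, we get $\Gamma_n\le C\sqrt{d_{set}\,n}$ for all $n\ge n_0(\mathcal H)$. Theorem 3.3 gives the upper bound.

For a deterministic rule, replace the last step of Definition 3.2 by empirical risk minimization over the classifiers $\mathbb 1(f>\theta)$, $\theta\in[0,1]$. Their average error is $err(f)$ and their VC dimension is at most one. So this step costs at most $C\sqrt{L/n}$.

**Lower bound.** Spread mass $n$ uniformly over $d_{set}$ set-shattered sets of equal size $k$. The Gilbert–Varshamov bound gives at least $\max\{2,e^{d_{set}/8}\}$ hypotheses with pairwise distances in $[n/4,n]$. Apply Lemma A.1 with $u=n/2$, and let $k\to\infty$, so that $Q\to0$. For $n\ge d+L$, this yields
$$\epsilon^*(n,\delta)\ge c\sqrt{(d_{set}+L)/n}.$$
Since $\epsilon^*$ is nonincreasing in $n$, the lower bound follows for small $\epsilon$. ∎

### A.6 Proof of Theorem 5.1

Let $a=(d/K)^{1/3}$ and $B=d/a=K^{1/3}d^{2/3}$. By Theorem 3.3, it suffices to prove that for $n\ge d$,
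$$\Gamma_n\le\min\big\{K,\ C(B+d\ln\ln(4n/d))\big\}.\tag{9}$$

Assume $\emptyset\in\mathcal H$. Fix a finitely supported admissible $q$ and put $Q=\|q\|_2^2$. A hypothesis contains at most $K$ distinct points, and the expected number of additional copies in $\Pi_q$ is at most $Q/2$. Hence $\mathfrak R(q)\le K+Q/2$. This proves $\Gamma_n\le K$ and allows us to assume $Q\le2K$.

The points with $q_x>a/2$ have mass at most $2Q/a$. By F1 they contribute at most $C\sqrt{BQ}$ to $\mathfrak R(q)$.

For $j\ge0$, let $\theta_j=2^{-2^j}$, and let level $j$ consist of the points with $a\theta_j^2<q_x\le a\theta_j$. Stop at the first $j$ with $\theta_j\le\min\{a^4,d/n\}$, and put all remaining points into that level. On level $j$, every hypothesis has mass at most
$$u_j=Ka\theta_j=\theta_jB/a .$$
Each level other than the last has total mass at most $U_j=(Q+B)/(a\theta_j^2)$.

**Levels with $\theta_j>a^4$.** By F2, level $j$ contributes at most $C(B\sqrt{\theta_j\Lambda_j}+d\Lambda_j)$, where
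$$\Lambda_j=\ln\big(e(1+Q/B)/\theta_j^3\big).$$
The first terms sum to at most $C\sqrt{B(B+Q)}$. There are at most $C\ln(2/a)$ such levels, and $Q/B\le2/a^2$ gives $\Lambda_j\le C\ln(2/a)$. So the second terms sum to at most $Cd\ln^2(2/a)\le CB$.

**Levels with $\theta=\theta_j\le a^4$.** Here every hypothesis has mass at most $\sqrt\theta\,d$, and the level has mass at most $3d/\theta^3$. This includes the last level, whose mass is at most $n\le d/\theta$.

Generate the Poisson sample on this level from a sample $\Pi'$ of $\theta^{-1/2}$ times the intensity, keeping each point with probability $\sqrt\theta$. Let $Z=\max_h|\Pi'\cap h|$, and let $N'$ be the number of traces of $\mathcal H$ on $\Pi'$. By F2, Sauer's lemma and Jensen's inequality,
$$\mathbb E[Z+\ln N']\le Cd\ln(1/\theta).$$

Put $\kappa=\frac12\ln(1/\theta)$. Given $\Pi'$, the number $Y_h$ of kept points in $h$ satisfies $\mathbb Ee^{\kappa Y_h}\le e^Z$. The level therefore contributes at most
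$$\mathbb E\max_hY_h\le\mathbb E[Z+\ln N']/\kappa\le Cd .$$
There are at most $C\ln\ln(4n/d)$ such levels.

Adding all contributions and using $C\sqrt{B(B+Q)}-Q\le CB$ proves (9). ∎

### A.7 Proof of Proposition 5.2

**Step 1: The class and the distribution.** Let $A$ be a large integer. Below, $o(1)$ refers to $A\to\infty$ with $J$ fixed, uniformly over all $n$ that are sufficiently large in terms of $A$.

Set $N_0=1$, $b_i=A^3N_{i-1}$ and $N_i=b_iN_{i-1}$. Take a rooted tree of depth $J$ in which each node at level $i-1$ has $b_i$ children. Let $\mathcal H$ consist of the root-to-leaf paths, and pad the domain with points that lie in no hypothesis. Then $d=1$ and $K=2J$.

Give every node at level $i\ge1$ a *background* intensity $\beta_i=A/b_i$. The squares of these intensities sum to
$$\sum_iN_i\beta_i^2=J/A=o(1).\tag{10}$$
Choose a uniform path $v_1,\dots,v_J$, and add a *planted* intensity $\tau=1/(2\sqrt J)$ to each $v_i$. Give the root the intensity needed to reach a total of $2n$, and normalize to obtain $\mu$.

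Label the root and the path by $1$. Label every other node by $1$ with probability $1/3$, independently.

Give the learner a Poisson sample with these intensities. It contains at least $n$ points with probability $1-o(1)$, so any rule with $n$ samples can be simulated. With probability $1-o(1)$, the background sample has no repeated node and avoids the path. Up to $o(1)$ in total variation, the labeled background is therefore a Poisson process on node–label pairs that is independent of the path.

**Step 2: The excess risk.** Let $g$ be the output, and let $\beta(g)$ be the background intensity of $\{g=1\}$. By (10), the sampled nodes and the path have total background intensity $o(1)$ in probability.

Given the path, the sample and $g$, the unseen labels off the path are independent. Their contribution to $2n$ times the excess risk has variance $o(1)$, again by (10). Comparing $g$ with the chosen path, with probability $1-o(1)$,
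$$2n\Big(err(g)-\inf_herr(h)\Big)\ge\tau\,\big|\{i:g(v_i)=0\}\big|+\frac{\beta(g)}3-o(1).\tag{11}$$

**Step 3: Unseen path nodes cannot be located.** With probability at least $1-J\tau^2/2-2\tau\ge5/8$, each level has at most one planted sample and at least $J/2$ levels have none. Condition on such planted counts, and fix a level $i$ with none.

Delete the planted samples at levels $J,J-1,\dots,i+1$, in this order. At the turn of level $l$, condition on $v_1,\dots,v_{l-1}$. The planted sample, if present, is then a uniform child of $v_{l-1}$ with label $1$. The background supplies $\mathrm{Poisson}(A/3)$ independent samples of the same kind. So the deletion changes the joint law of the sample and $(v_1,\dots,v_{l-1})$ by $o(1)$ in total variation.

After these deletions, $v_i$ is uniform among $b_i$ children, given the sample and its parent. If $\beta(g)\le J$, then $g$ contains at most $J/\beta_i$ nodes of level $i$. In the original experiment, therefore,
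$$P\big(g(v_i)=1,\ \beta(g)\le J\big)\le\frac J{\beta_ib_i}+o(1)=o(1).$$

Take a union bound over $i$. With probability at least $5/8-o(1)$, either $\beta(g)>J$ or $g$ misses at least $J/2$ path nodes. In both cases the right side of (11) is at least $\sqrt J/4-o(1)$.

For large $A$, some fixed path and labeling thus force excess risk at least $\sqrt J/(10n)$ with probability greater than $1/2$. ∎
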